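# The Storage Capacity of Stabilizer Memories under Heralded Local Stochastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Chitambar and Varshney constructed stable quantum memories for local stochastic noise, but their converse bounds concern independent noise. We determine what the correlations cost when faults are heralded, meaning that their locations are revealed. We consider memories that use a fixed stabilizer code, on which the noise may depend, and measure a predetermined list of stabilizers in each cycle. For data noise $p$ and syndrome noise $q$, the largest ratio of logical qubits to data qubits plus measurements per cycle is exactly
$$\frac{(1-2\lambda)^+(1-\kappa)}{1-\kappa+2\lambda},\qquad \lambda=\log_2(1+p),\quad \kappa=\log_2(1+q).$$
Checks of bounded weight approach this value. The optimal threshold is therefore $\sqrt2-1$ whether or not gates are counted, compared with $1/2$ for independent faults. The same formula holds for detecting unheralded errors, and for CSS memories that lose whole qubits. Under local stochastic loss of whole qubits at rate $0<p<1/2$, all stabilizer codes stay strictly below the rate $1-2p$ that approximate codes attain. The capacity for correcting unheralded errors remains open.

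## I. Introduction

A reliable memory built from unreliable components pays both for redundant registers and for the circuit that refreshes them [2]. Nayak, Chitambar and Varshney [1] carried this accounting to quantum memories. Their achievability theorem uses quantum expander codes against *local stochastic* noise, the usual model in proofs of fault tolerance [3, 4]. In this model any $j$ specified locations all fail with probability at most $p^j$, and correlations are otherwise arbitrary. Their converse theorems assume independent noise. Later work has fixed the spacetime cost of a memory up to constant factors [5].

This leaves a question about the noise model itself. Do the correlations permitted by local stochastic noise lower the capacity, or do they only make the analysis harder?

Erasures are the natural test, because the answer for independent noise is known exactly. The capacity is $1-2p$ [6], codes with bounded-weight checks approach it [7], and the surface code tolerates every $p<1/2$ [8]. We know of no stronger converse for local stochastic erasures. Bounds on minimum distance do not give one, since a fixed pattern of weight $d$ can occur with probability at most $p^d$.

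Here we show that correlations do lower the capacity of stabilizer memories, and we find the exact amount. The formula has the shape of the entropy dissipation bound in [1, Theorem 3], with each erasure probability $x$ replaced by $\log_2(1+x)$. The converse allows degenerate codes, checks of any weight, and joint decoding of all cycles. It does not need the hypercontractivity hypotheses of [1], or complete correction in each cycle.

The converse turns the union bound into a noise process. We draw an undetectable fault history with probability proportional to its term in the union bound, and show that the result is local stochastic. A convexity argument then bounds the partition function of this process cycle by cycle, which gives the least number of measurements.

Several ingredients come from earlier work. Local stochastic distributions are the spread measures of combinatorics [10]. Our constructions use union bounds and cluster counting [3, 11], together with coded syndrome measurements [12]. The converse uses the MacWilliams identity [13], Ginibre's proof of Griffiths' inequality [14], and a binary version of a coset inequality familiar from lattice Gaussians [15]. The convexity step parallels the rank argument of Delfosse and Zémor for independent erasures [16]. The quantity $\log_2(1+p)$ appears in the cutoff rate of the erasure channel and in the weight distribution bounds of [17]. The same self-dual Ising point governs the Rényi-2 transition of the decohered toric code [18]. To our knowledge, neither quantity has been shown before to be an operational limit under local stochastic noise.

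Sections II and III give the definitions and the model, and Section IV collects facts about weight enumerators. Sections V and VI prove achievability and the converse. Section VII treats loss of whole qubits and codes that are not stabilizer codes. Section VIII gives a numerical comparison, and Section IX concludes.

## II. Reliable Memories

Logarithms have base two unless another base is shown.

**Definition 1.** A memory stores $k$ logical qubits in $n$ data qubits and makes $m$ measurements in each wait-refresh cycle. Its *storage rate* is $k/(n+m)$. Its *complexity* $\chi$ is the total number of data qubits, ancillas, gates and measurements in one cycle.

The ratio $k/(n+m)$ is the quantity bounded in the proof of [1, Theorem 3], and $\chi$ is the complexity of [1, Definition 1].

**Definition 2.** A memory is *$(\epsilon,L)$-reliable* against a class of noise processes if some ideal decoder returns every pure input state with fidelity at least $1-\epsilon$, under every process in the class. The decoder receives the data qubits after $L$ cycles and the classical record. The initial encoding is ideal.

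**Definition 3.** A sequence of memories with $k\to\infty$ and $n+m=O(k)$ is *stable* if, for every $\epsilon>0$ and $L$, all but finitely many of its members are $(\epsilon,L)$-reliable. The *storage capacity* is the supremum of $\liminf k/(n+m)$ over stable sequences, or zero if there are none.

## III. System Model

### A. Quantum Memory System Model

We identify Pauli operators, up to phase, with vectors in $\mathbb F_2^{2n}$. The weight $|x|$ counts ones, so $Y$ has weight two. A stabilizer code is given by an isotropic subspace $S$ of dimension $n-k$. Its symplectic dual $N\supseteq S$ has dimension $n+k$.

In cycle $t$ of a *stabilizer memory*, the data suffer an error $e_t\in\mathbb F_2^{2n}$. Then $m$ elements of $S$ are measured, and the outcomes are flipped by $d_t\in\mathbb F_2^m$. The measured elements may be redundant and may depend on $t$, but they are fixed in advance. Write $M_tx$ for their symplectic products with $x$.

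A noiseless classical controller keeps the record and may apply Pauli corrections. Known corrections can be subtracted, so the information gained in cycle $t$ is
$$M_tx_t+d_t,\qquad x_t=e_1+\dots+e_t .$$
The memory is *CSS* if its code is CSS and each measured operator is purely of $X$ type or of $Z$ type. The memories constructed in [1] are of this kind.

A *history* is a vector $c=(e_t,d_t)_{t\le L}$. Its coordinates are called data locations and measurement locations. Define the subspaces
$$\mathcal B=\{c:\ d_t=M_tx_t\text{ for all }t,\ x_L\in N\},\qquad \mathcal A=\{c\in\mathcal B:\ x_L\in S\}.$$
Histories in $\mathcal B$ are undetectable, and those in $\mathcal B\setminus\mathcal A$ cause a logical error.

### B. Noise Model

A *heralded* noise process draws a set $F$ of flagged locations and a history supported in $F$, independently of the stored state. The flags enter the classical record. We say that $F$ *covers* a vector if it contains the vector's support.

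The process is *local stochastic* with parameters $(p,q)$ if
$$\mathbb P[T\subseteq F]\le p^{|T\cap\text{data}|}\,q^{|T\cap\text{measurement}|}\tag{1}$$
for every set $T$ whose data locations all have the same Pauli type. As in [1], the condition thus applies to $X$ and $Z$ errors separately. The process may depend on the design of the memory.

The capacity is the same under weaker and stronger readings of (1). Theorem 1 uses (1) only within single cycles. The process constructed for Theorem 3 satisfies (1) for all $T$, including sets of mixed type.

Throughout, $0<p\le1$, $0\le q\le1$, and
$$\lambda=\log(1+p),\qquad\kappa=\log(1+q).$$
Let $P_e$ be the probability that $F$ covers a member of $\mathcal B\setminus\mathcal A$.

**Lemma 1.**

(i) If $P_e\le\epsilon$ for every process in a class, the memory is $(\epsilon,L)$-reliable against that class.

(ii) Suppose a process draws $c\in\mathcal B$, flags a set that covers $c$, and then applies $c$ or $0$ according to an independent fair coin. Then every decoder has infidelity at least $\frac13\mathbb P[c\notin\mathcal A]$ on some pure state.

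*Proof.* (i) The decoder measures the full syndrome and corrects according to any history that is covered by $F$ and agrees with all observations. Its difference from the true history lies in $\mathcal B$ and is covered by $F$. With probability at least $1-P_e$ that difference lies in $\mathcal A$, and recovery is then exact.

(ii) We may reveal $c$ to the decoder. The record carries no information about the coin. If $c\notin\mathcal A$, the logical channel is therefore $\rho\mapsto(\rho+P\rho P)/2$ for a nonidentity logical Pauli $P$.

Put $K=2^k$. By Bessel's inequality, a recovery with Kraus operators $R_j$ has entanglement fidelity
$$F_{\rm ent}=\frac1{2K^2}\sum_j\left(|\operatorname{tr}R_j|^2+|\operatorname{tr}R_jP|^2\right)\le\frac1{2K}\sum_j\operatorname{tr}R_j^\dagger R_j=\frac12 .$$
The infidelity averaged over pure states is $\frac K{K+1}(1-F_{\rm ent})$ [22], which is at least $\frac13$. Averaging over $c$ proves the claim. ∎

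## IV. Background on Weight Enumerators

For $\theta\in[0,1]^\ell$ and $C\subseteq\mathbb F_2^\ell$, write
$$\theta^c=\prod_{i:c_i=1}\theta_i,\qquad W_C(\theta)=\sum_{c\in C}\theta^c.$$
If $C$ is a subspace, expanding the indicator of $C+u$ in characters gives the MacWilliams identity
$$W_{C+u}(\theta)=\frac1{|C^\perp|}\sum_{z\in C^\perp}(-1)^{z\cdot u}\prod_i\big(1+(-1)^{z_i}\theta_i\big).\tag2$$
Every product in (2) is nonnegative. Hence
$$W_{C+u}(\theta)\le W_C(\theta),\tag3$$
and keeping only the term $z=0$ gives
$$\log W_C(\theta)\ge\sum_i\log(1+\theta_i)-\operatorname{codim}C.\tag4$$

The following lemma supplies the noise process for the converse.

**Lemma 2.** Draw $c$ from a subspace $C$ with probability $\theta^c/W_C(\theta)$. Then, for every $T$,
$$\mathbb P[T\subseteq\operatorname{supp}c]\le\prod_{i\in T}\theta_i .$$

*Proof.* Let $C_0$ consist of the words of $C$ that vanish on $T$. The words of $C$ equal to one throughout $T$, if there are any, form a coset $C_0+u$. Let $\theta'$ be $\theta$ with its entries on $T$ replaced by one. By (3),
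$$W_{C_0+u}(\theta)=W_{C_0+u}(\theta')\prod_{i\in T}\theta_i\le W_{C_0}(\theta')\prod_{i\in T}\theta_i .$$
Finally, $W_{C_0}(\theta')=W_{C_0}(\theta)\le W_C(\theta)$. ∎

The next lemma is a form of Griffiths' second inequality, proved by Ginibre's method [14].

**Lemma 3.** For subspaces $A\subseteq B$, the ratio $W_B/W_A$ is nondecreasing in each $\theta_i$.

*Proof.* Let $A_0$ and $B_0$ consist of the words that vanish at $i$. For $z\in B$, let $\theta_{(z)}$ have entry $1$ on the support of $z$ and entry $\theta_j^2$ at every other $j$. Then $\theta^c\theta^{c+z}=\theta^z\theta_{(z)}^c$, so
$$W_AW_{B_0}=\sum_{z\in B}\theta^z\sum_{c\in A:\,c_i=z_i}\theta_{(z)}^c\le\sum_{z\in B}\theta^z\sum_{c\in A_0}\theta_{(z)}^c=W_{A_0}W_B .$$
The inequality is (3), because the first inner sum is empty or runs over a coset of $A_0$.

Write $W_A=W_{A_0}+\alpha\theta_i$ and $W_B=W_{B_0}+\beta\theta_i$. At $\theta_i=1$ the inequality says $\beta W_{A_0}-\alpha W_{B_0}\ge0$. This expression is the numerator of $\partial(W_B/W_A)/\partial\theta_i$. ∎

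**Lemma 4.** Give $j$ chosen coordinates the common weight $2^s-1$, and fix the other weights in $[0,1]$. For a subspace $C$, the function $s\mapsto\log W_C$ is convex on $[0,1]$, with derivative in $[0,j]$.

*Proof.* Put $\theta_i=2^{s_i}-1$ for every $i$. Fix $i$, let $C_0$ consist of the words that vanish at $i$, and write $W_C=W_{C_0}(1+r\theta_i)$. Then $1+r$ is the value of $W_C/W_{C_0}$ at $\theta_i=1$. So $0\le r\le1$ by (3), and $r$ is nondecreasing in the other weights by Lemma 3. Now
$$\frac{\partial\log W_C}{\partial s_i}=\frac{(1+\theta_i)r}{1+\theta_ir}.$$
This lies in $[0,1]$ and is nondecreasing in both $r$ and $\theta_i$. Summing over the chosen coordinates proves the lemma. ∎

## V. Lower Bounds (Achievability)

In this section $p<\sqrt2-1$ and $q<1$, so $\lambda<1/2$ and $\kappa<1$. We use the convention $0^0=1$.

**Lemma 5.** Let $a>0$.

(i) If $r=\lceil\lambda n+a\rceil\le n/2$, there are $r\times n$ matrices $H_X,H_Z$ of rank $r$ with $H_XH_Z^{\mathsf T}=0$ and
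$$\sum_{0\ne e\in\ker H_X}p^{|e|}+\sum_{0\ne e\in\ker H_Z}p^{|e|}\le2^{1-a}.$$

(ii) For every $g$, there is a matrix $R$ with $g$ columns and $\lceil(g+a)/(1-\kappa)\rceil$ rows such that $\sum_{s\ne0}q^{|Rs|}\le2^{-a}$. In particular, $R$ is injective.

*Proof.* (i) Choose $U\in GL_n(\mathbb F_2)$ uniformly. Let $H_Z$ be the first $r$ rows of $U$, and let $H_X$ be the last $r$ rows of $(U^{-1})^{\mathsf T}$. A fixed nonzero vector lies in each kernel with probability at most $2^{-r}$. The expected sum is thus at most $2(1+p)^n2^{-r}\le2^{1-a}$.

(ii) For a uniformly random matrix with $m'$ rows, the expected sum is at most $2^g\big(\frac{1+q}2\big)^{m'}=2^{g-(1-\kappa)m'}$. ∎

To *measure $g$ generators through $R$* is to measure the products of them specified by the rows of $R$.

**Theorem 1.** Let $a>0$ and $r=\lceil\lambda n+a\rceil<n/2$. There is a CSS memory with
$$k=n-2r,\qquad m=2\left\lceil\frac{r+a}{1-\kappa}\right\rceil,$$
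for which $P_e\le4L\,2^{-a}$ for every $L$ and every heralded local stochastic process.

*Proof.* Use the code of Lemma 5(i), and measure the $r$ generators of each type through $R$.

Suppose $F$ covers a nonzero $c\in\mathcal B$, and consider the first cycle in which $c$ is nonzero. In that cycle $x_t=e_t\ne0$. Say that its $X$ part $e$ is nonzero, the other case being symmetric. Either $e\in\ker H_Z$, or the measurement flags of that cycle cover $Rs$ with $s=H_Ze\ne0$.

By (1) and Lemma 5, these events for both types have total probability at most $2^{1-a}+2\cdot2^{-a}$ per cycle. ∎

Taking $a=\sqrt n$ gives a stable sequence with
$$\frac kn\to1-2\lambda,\qquad\frac mn\to\frac{2\lambda}{1-\kappa}.\tag5$$

These checks have large weight. We can bound their weight by using a fixed code of this kind as the inner code of a hypergraph product code.

**Theorem 2.** The limits in (5) can be approached arbitrarily closely by stable sequences of CSS memories with checks of bounded weight. These sequences have $\chi=O(k)$, and $P_e\le L\,2^{-\Omega(\sqrt n)}$ under every heralded local stochastic process.

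*Proof.* Fix $\eta\in(0,1)$. The hypergraph product [19] of high-rate Gallager codes [20] gives a family of CSS codes of length $n_1\to\infty$, with at most $\eta n_1$ checks and distance $D=\Omega(\sqrt{n_1})$. Their check weights and qubit degrees are at most a constant $w=w(\eta)$.

Take the inner code from Lemma 5(i), with a large constant length $b$ and with $a=\sqrt b$. It encodes $k_0=b-2r$ qubits. Use $n_1$ inner blocks, and let their $i$th logical qubits carry the $i$th of $k_0$ copies of the outer code.

Divide the generators into groups. The $r$ inner generators of one type in one block form a group, and so do the $k_0$ copies of one outer check. Measure each group through a matrix from Lemma 5(ii). All measured operators have weight at most $wb$, so $\chi=O(k)$. Also,
$$\frac kn\ge(1-\eta)(1-2\lambda)-O(b^{-1/2}),\qquad\frac mn\le\frac{2\lambda+\eta}{1-\kappa}+O(b^{-1/2}).$$

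To bound $P_e$, we treat $X$ errors and $Z$ checks and then double the result. A *data cell* is the set of $X$ locations of one block in one cycle. A *check cell* is the set of measurement locations of one group in one cycle. There are at most $3n_1L$ cells.

A data cell is *bad* if its flags cover a nonzero word of $\ker H_Z$. A check cell is *bad* if its flags cover a nonzero word $Rs$. Cells are disjoint. Summing (1) over one such word in each cell shows that any $j$ specified cells are all bad with probability at most $\delta^j$, where $\delta=2^{1-a}$.

Let $H$ be the matrix of all $Z$ generators of the concatenated code. Undetectable histories correspond to solutions of
$$s_t+s_{t-1}=He_t,\qquad s_0=s_L=0,$$
where the flips in a check cell are $R$ times the corresponding part of $s_t$. Join two cells if their variables occur in a common scalar equation. This graph has maximum degree $\Delta$ depending only on $w$.

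Suppose $F$ covers a solution outside $\mathcal A$. Call a cell *active* if the solution is nonzero on it. The restriction to each connected component of active cells is again a solution, so one such restriction lies outside $\mathcal A$. Its final error has zero inner syndromes and is a nontrivial logical operator in some copy of the outer code. The component therefore has at least $D$ cells.

Every active check cell is bad. An active data cell that is not bad has a nonzero inner syndrome, so it is adjacent to an active inner check cell. Each inner check cell is adjacent to at most two data cells. Hence at least a third of the component is bad.

At most $(\mathrm e\Delta)^j$ connected sets of size $j$ contain a given cell, and each has at most $2^j$ subsets. Consequently,
$$P_e\le6n_1L\sum_{j\ge D}\big(2\mathrm e\Delta\,\delta^{1/3}\big)^j .$$
Choose $b$ large enough that the ratio of this series is at most $1/2$. Taking $\eta$ small and then $b$ large completes the proof. ∎

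## VI. Upper Bounds (Converse)

### A. Non-asymptotic bounds

**Theorem 3.** Suppose a stabilizer memory with $k\ge1$ is $(\epsilon,L)$-reliable against heralded local stochastic noise, with $\epsilon<1/6$ and $L\ge1$. Then $p<\sqrt2-1$, and
$$k\le(1-2\lambda)n+1,\tag6$$
$$(1-\kappa)m\ge\frac{2\lambda}{1-2\lambda}(k-1)-\frac{n+k}L .\tag7$$

*Proof.* **The noise process.** Let $\theta$ equal $p$ on data locations and $q$ on measurement locations. Draw $c\in\mathcal B$ with probability $\theta^c/W_{\mathcal B}(\theta)$, flag its support, and apply $c$ or $0$ with equal probability. By Lemma 2 this process satisfies (1) for every $T$. Lemma 1(ii) gives $\mathbb P[c\notin\mathcal A]\le3\epsilon<1/2$, which means that
$$W_{\mathcal B}(\theta)<2\,W_{\mathcal A}(\theta).\tag8$$
The rest of the proof uses only (8). By Lemma 3, (8) persists when weights are lowered.

**The threshold.** Set every weight to zero except those of the data locations in one cycle, and give these the common weight $u$. The histories that remain in $\mathcal B$ and $\mathcal A$ are copies of $N$ and $S$. Their enumerators have ratio $\varrho(u)=W_N(u)/W_S(u)$, so $\varrho(p)<2$.

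Put $p^*=(1-p)/(1+p)$. The symplectic dual differs from the ordinary dual by a permutation of coordinates. Thus (2) gives
$$W_N(p)=2^{k-n}(1+p)^{2n}W_S(p^*),\qquad W_S(p)=2^{-k-n}(1+p)^{2n}W_N(p^*),$$
and so
$$\varrho(p)\,\varrho(p^*)=4^k.\tag9$$
If $p\ge\sqrt2-1$, then $p^*\le p$, and Lemma 3 makes the left side of (9) smaller than $4$. This contradicts $k\ge1$. Hence $\lambda<1/2$. Equation (9) also gives $\varrho(p^*)\ge2^{2k-1}$. Note that $\log(1+p^*)=1-\lambda$.

**One cycle.** For $1\le t\le L$ and $s\in[0,1]$, assign weights as follows:

- locations in cycles before $t$ keep their weights $p$ and $q$;
- the $2n$ data locations of cycle $t$ have weight $2^s-1$;
- all other locations have weight zero.

Let $f_t(s)=\log W_{\mathcal A}$ and $g_t(s)=\log W_{\mathcal B}$ at these weights. Then
$$g_t(\lambda)-f_t(\lambda)\le1,$$
$$g_t(1-\lambda)-f_t(1-\lambda)\ge2k-1,$$
$$g_t(1-\lambda)-g_t(\lambda)\le2n(1-2\lambda).$$
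The first inequality is (8) with lowered weights. For the second, lower the weights of earlier cycles to zero and use Lemma 3 and the bound on $\varrho(p^*)$. The third is Lemma 4. Together they give
$$0\le f_t(1-\lambda)-f_t(\lambda)\le2n(1-2\lambda)-2(k-1),$$
which proves (6).

By Lemma 4, the average slope of $f_t$ on $[0,\lambda]$ is at most its average slope on $[\lambda,1-\lambda]$. Therefore
$$f_t(\lambda)-f_t(0)\le2n\lambda-\frac{2\lambda(k-1)}{1-2\lambda}.\tag{10}$$

**All cycles.** A history in $\mathcal A$ that vanishes after cycle $t$ has $x_t=x_L\in S$, and hence $d_t=0$. It follows that $f_{t+1}(0)=f_t(\lambda)$ and $f_L(\lambda)=\log W_{\mathcal A}(\theta)$. Since $f_1(0)=0$, summing (10) yields
$$\log W_{\mathcal A}(\theta)\le L\left(2n\lambda-\frac{2\lambda(k-1)}{1-2\lambda}\right).$$
On the other hand, $\mathcal A$ has codimension $mL+n+k$, so (4) gives
$$\log W_{\mathcal A}(\theta)\ge L(2n\lambda+m\kappa)-mL-n-k .$$
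Comparing these two bounds proves (7). ∎

**Remark 1.** Let $p<\sqrt2-1$, $q<1$ and $\epsilon<1/6$. By Theorems 1 and 3, the largest number of qubits that an $(\epsilon,L)$-reliable stabilizer memory can store in $n$ data qubits satisfies
$$(1-2\lambda)n-2\log(4L/\epsilon)-2\le k_{\max}\le(1-2\lambda)n+1 .$$
For fixed $\epsilon$ and $L$, there is no $\sqrt n$ dispersion term of the kind that appears for independent noise in [1, Section VI B].

### B. Asymptotic bounds

**Corollary 1.** The storage capacity of stabilizer memories under heralded local stochastic noise is
$$\mathfrak Q(p,q)=\frac{(1-2\lambda)^+(1-\kappa)}{1-\kappa+2\lambda}.\tag{11}$$
A stable sequence of such memories with $\chi=O(k)$ exists if and only if $p<\sqrt2-1$ and $q<1$.

*Proof.* By Theorem 3, a stable sequence requires $\lambda<1/2$. Divide (6) and (7) by $k$, let $k\to\infty$, and then let $L\to\infty$. Since $n=O(k)$, we obtain
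$$\liminf\frac nk\ge\frac1{1-2\lambda},\qquad(1-\kappa)\liminf\frac mk\ge\frac{2\lambda}{1-2\lambda}.$$
These inequalities force $q<1$ and give the upper bound in (11). Theorems 1 and 2 give the other direction. ∎

**Remark 2.** With $Q=1-2\lambda$ and $H=1-\kappa$, equation (11) reads $QH/(1+H-Q)$, which is the form of [1, Theorem 3]. The number $1-\kappa$ is the cutoff rate of the binary erasure channel with parameter $q$.

The result also applies to the unheralded noise of [1] if the task is detection. Suppose there are no flags, and the support of the error itself obeys (1). A *detecting memory* raises an alarm whenever a recorded outcome or the final ideal syndrome is nonzero. It fails if a logical error occurs without an alarm.

**Corollary 2.** The storage capacity of detecting stabilizer memories under unheralded local stochastic noise, with failure probability in place of infidelity, is also (11).

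*Proof.* Failure is the event $c\in\mathcal B\setminus\mathcal A$. Theorems 1 and 2 bound its probability when we take $F=\operatorname{supp}c$. Conversely, apply the error $c$ drawn in the proof of Theorem 3. A failure probability below $1/2$ is exactly (8). ∎

For independent errors, detection costs no rate. A code from the ensemble of Lemma 5(i), with $r=\lceil\sqrt n\rceil$, misses a fixed nonzero final error with probability at most $2^{-r}$.

## VII. Loss of Whole Qubits and General Codes

In *local stochastic qubit erasure*, the $X$ and $Z$ locations of a qubit are always flagged together. This is a subclass of (1), so Theorems 1 and 2 apply to it.

**Corollary 3.** For CSS memories under local stochastic qubit erasure, the conclusions of Theorem 3 hold when $\epsilon<1/12$. Their storage capacity is (11).

*Proof.* Draw $c$ as in Theorem 3 and write $c=c^X+c^Z$, where $c^X$ consists of the $X$ errors and the flips of $Z$ checks. Both parts lie in $\mathcal B$.

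Erase the qubits and measurements on which $c^X$ is nonzero, and apply $c^X$ or $0$ with equal probability. This process is local stochastic by Lemma 2, so $\mathbb P[c^X\notin\mathcal A]\le3\epsilon$. The same holds for $c^Z$. Hence $\mathbb P[c\notin\mathcal A]\le6\epsilon<1/2$, which is (8). ∎

In particular, the loss threshold of the surface code falls from $1/2$ to at most $\sqrt2-1$. For other stabilizer codes we obtain a smaller gap, using a random-cluster distribution.

**Theorem 4.** Let $0<p<1/2$ and
$$G(p)=\log_{6/5}\frac{1+p/5}{1-p/6}.$$
Then $G(p)>2p$. Every stabilizer memory that is $(\epsilon,L)$-reliable against local stochastic qubit erasure, with $\epsilon<1/6$ and $L\ge1$, satisfies $k\le(1-G(p))n+4$.

*Proof.* We have $G(0)=0$ and $G(1/2)=1$. On $(0,1/2)$,
$$G''(p)\ln(6/5)=(6-p)^{-2}-(5+p)^{-2}<0.$$
So $G(p)>2p$.

Put $y=6/5$ and $v=p/((1-p)y)$. For a set $J$ of qubits, let $N_J$ and $S_J$ be the elements of $N$ and $S$ supported on $J$. Define
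$$Z_N=\sum_Jv^{|J|}y^{\dim N_J},\qquad Z_S=\sum_Jv^{|J|}y^{\dim S_J}.$$
Draw $J$ with probability $v^{|J|}y^{\dim N_J}/Z_N$, and then draw $c$ uniformly from $N_J$. In the first cycle, erase the set $E$ of qubits on which $c$ is nonzero, and apply $c$ or $0$ with equal probability. There is no other noise.

**The process is local stochastic.** Fix a set $T$ of qubits and condition on $J\setminus T=J_0$. For $V\subseteq T$, let $\operatorname{rk}V$ be the dimension of the projection of $N_{J_0\cup T}$ onto $V$. Let $\varphi$ be the fraction of $N_{J_0\cup T}$ that is nonzero on every qubit of $T$. Removing $V$ from $J_0\cup T$ lowers the dimension by $\operatorname{rk}V$, so
$$\mathbb P[T\subseteq E\mid J_0]=\frac{\varphi}{\sum_{V\subseteq T}v^{-|V|}y^{-\operatorname{rk}V}} .$$

Choose a maximal $B\subseteq T$ with $\operatorname{rk}B=2|B|$. The projection onto $B$ is uniform, so $\varphi\le(3/4)^{|B|}$. Each other qubit of $T$ adds at most one to the rank of $B$. By submodularity, $\operatorname{rk}V\le2|B|+|V\setminus B|$. Substituting and summing over $V$ gives
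$$\mathbb P[T\subseteq E\mid J_0]\le\left(\frac{3y^2v}{4(1+v)}\right)^{|B|}\left(\frac{vy}{1+vy}\right)^{|T\setminus B|}.$$
The second base equals $p$. The first equals $1.08\,p/(1.2-0.2p)$, which is at most $p$. This proves (1).

**The failure probability.** Since $1<y\le2$,
$$\mathbb P[c\in S]=\mathbb E\,2^{\dim S_J-\dim N_J}\le\mathbb E\,y^{\dim S_J-\dim N_J}=Z_S/Z_N .$$
The space $N_J$ is the symplectic dual, within $J$, of the projection of $S$ onto $J$. Hence
$$\dim N_J=2|J|-(n-k)+\dim S_{J^c}.$$
Let $\Phi(u)$ be the mean of $y^{\dim S_J}$ when each qubit lies in $J$ independently with probability $u$. This function is nondecreasing, and
$$Z_S=(1+v)^n\,\Phi\!\left(\frac v{1+v}\right),\qquad Z_N=y^{k-n}(1+vy^2)^n\,\Phi\!\left(\frac1{1+vy^2}\right).$$
Because $vy\le1$, the first argument of $\Phi$ is at most the second. Also, $(1+vy^2)/(1+v)=y^{G(p)}$. Thus
$$\mathbb P[c\in S]\le y^{(1-G(p))n-k}.$$
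Lemma 1(ii) requires this probability to exceed $1/2$. The theorem follows because $\log_y2<4$. ∎

The next result shows that, under (1), leaving the stabilizer formalism does not raise the rate $k/n$ as long as correction is required to be exact.

**Theorem 5.** Let $p\le\sqrt2-1$, and let $\Pi$ project onto any subspace of $n$ qubits of dimension $K=2^k$. There is a random set $F$ of data locations in one cycle, satisfying (1) for all $T$, such that the Pauli errors covered by $F$ are exactly correctable with probability at most $2^{(1-2\lambda)n-k}$.

*Proof.* Let $P_c$ be the Hermitian Pauli operator labelled by $c$. Following [13], put
$$\alpha(c)=K^{-2}(\operatorname{tr}\Pi P_c)^2,\qquad\beta(c)=K^{-1}\operatorname{tr}(\Pi P_c\Pi P_c).$$
Both are nonnegative. Expanding $\Pi$ in the Pauli basis gives
$$\beta(c)=2^{k-n}\sum_z(-1)^{\langle c,z\rangle}\alpha(z),\tag{12}$$
where the bracket is the symplectic product.

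Draw $c$ with probability proportional to $\beta(c)p^{|c|}$, and let $F$ be its support. Fix $c$ on a set $T$, and sum $\beta(c)p^{|\operatorname{supp}c\setminus T|}$ over the other coordinates. By (12), the result is a signed sum of nonnegative terms, and only the signs depend on the values fixed on $T$. All signs are positive when those values are zero. As in Lemma 2, this gives $\mathbb P[T\subseteq F]\le p^{|T|}$.

Exact correctability implies $\Pi P_c\Pi\propto\Pi$ [21], and hence $\beta(c)=\alpha(c)$. Its probability is therefore at most
$$\frac{\sum_c\alpha(c)p^{|c|}}{\sum_c\beta(c)p^{|c|}}=\frac{\sum_c\alpha(c)p^{|c|}}{2^{k-n}(1+p)^{2n}\sum_z\alpha(z)(p^*)^{|z|}}\le2^{(1-2\lambda)n-k},$$
where the last step uses $p^*\ge p$. ∎

**Remark 3.** Approximate correction does raise the rate. Ma, Tan and Wright [9, Corollary 1.12] show that, with high probability, a Haar random code of rate $R>0$ corrects every erasure of at most $(1-R-\gamma)n/2$ qubits with error $O(2^{-\gamma n/2})$. A local stochastic set $E$ satisfies $\mathbb E\,u^{|E|}\le(1+(u-1)p)^n$ for $u\ge1$, so it obeys the upper Chernoff bound. These codes therefore reach $k/n\to1-2p$ against one round of local stochastic qubit erasure. By Theorem 4, no family of stabilizer codes does so for $0<p<1/2$.

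## VIII. Numerical Comparison with Independent Noise

For independent flags, the ensemble of Lemma 5 attains (11) with $\lambda$ and $\kappa$ replaced by $p$ and $q$. Indeed, a fixed set of $j$ flags covers on average at most $2^{j-r}$ nonzero kernel words in part (i), and at most $2^{g+j-m'}$ words $Rs$ with $s\ne0$ in part (ii). The table compares the two storage rates when $p=q$.

| $p=q$ | Capacity, heralded local stochastic noise | Achievable rate, heralded independent noise |
|---|---|---|
| 0.01 | 0.944 | 0.961 |
| 0.10 | 0.550 | 0.655 |
| 0.30 | 0.110 | 0.215 |
| 0.40 | 0.010 | 0.086 |
| 0.45 | 0 | 0.038 |

As $p\to0$, correlations multiply the required redundancy $1-k/n$ by $\log_2\mathrm e\approx1.44$. The gap in Theorem 4 is much smaller, about $10^{-3}$ at $p=0.2$.

## IX. Conclusion

We have determined the storage capacity and the optimal threshold of stabilizer memories with predetermined measurements under heralded local stochastic noise. The rates given by the union bound are optimal in this setting, because the terms of that bound themselves define an admissible noise process.

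Three limitations remain. First, for correction of unheralded errors our converse still applies, but the bound on $k/n$ is weaker than the one that independent errors already give. We do not know whether correlations lower that capacity. Second, when gates are counted we determine exactly where the capacity is positive, but not its value. Third, for non-CSS stabilizer codes under qubit erasure, we have only placed the best rate $k/n$ between $1-2\log_2(1+p)$ and $1-G(p)$.
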